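# Pacing on randomly rough ground: a linear turnpike theorem without dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to spend a stock of energy, or several resources, along a course of $n$ stretches. The model may be nonconvex, of any dimension, and different on each stretch. We assume that costs and consumptions are bounded and that two runs can be joined at bounded expense. On perfectly uniform ground, optimal pacing can then be uneven on the scale of the whole race. We prove that this failure disappears on long courses when each term of the consumption carries an independent random factor, with a smooth density and amplitude $\varepsilon$. If the budgets are feasible and binding with a margin, then with high probability one price per resource determines the consumption of every optimal race on every section $I$, up to $C\varepsilon^{-1}|I|^{1/2}\log^2 n$. This bound is sharp up to the logarithm. We apply the result to the runner of Aftalion and Trélat, with such random factors, bounds on the force and its gradient, and a reserve proportional to the distance. Under nondegeneracy conditions, we obtain a pacing law for the whole race on periodic relief and a turnpike estimate for its central part on nonperiodic relief.

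## 1. Introduction

A runner has a limited anaerobic reserve and must decide where to spend it. Keller [13] formulated this decision as an optimal control problem. Aftalion and Bonnans [1] proved the structure of his solution and let the oxygen uptake depend on the remaining reserve. Aftalion and Trélat [2] added a cost for the neural drive. With the distance $x$ as variable, their model is

$$
vv'=f-\frac v\tau-\beta(x),\qquad vf'=\gamma\big(u(F_{\max}-f)-f\big),\qquad e'=\frac{\sigma(e)}v-f, \tag{1}
$$

and one minimizes $t_f+\frac\alpha2\int u^2\,dt$ subject to $e\ge0$. Here $v$ is the velocity, $f$ the propulsive force, $u$ the neural drive, $e$ the reserve, $\sigma$ the aerobic power and $\beta$ the component of gravity along the track.

The simulations of [2] show a long central plateau, which the authors approximate by a static problem. They also show that a single hill changes the level of this plateau over the entire race. This raises two questions. Is the plateau a feature of these particular equations, or of pacing in general? And through what quantities does one part of a course act on another?

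Turnpike theory [20, 21] gives a partial answer. The closest result is Trélat's linear turnpike theorem [19], by which coordinates such as $e$ stay near an affine function. It concerns autonomous systems whose dynamics do not involve these coordinates, so it covers neither $\beta(x)$ nor $\sigma(e)$. It assumes at least as many controls as resources, uniqueness and normality of extremals, second-order conditions and strict dissipativity.

Some such assumption is needed. With two gaits, the best use of a budget can be to go fast on one half of the track and slowly on the other (see the Appendix, and [14] for walk–run mixtures in humans). Real elevation profiles have been treated numerically, for instance in [12].

We start from the observation that real ground is not uniform. Its effect on energy expenditure is commonly described by a multiplicative terrain coefficient [16]. We let such coefficients fluctuate independently from one stretch to the next, by an arbitrarily small amount. The turnpike estimate for the resources then needs none of the assumptions above. It holds simultaneously on all sections and is informative down to polylogarithmic lengths.

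The estimate concerns split times and consumptions. We make no claim about the internal state or the adjoint vector, which [19] also controls under its hypotheses.

The mechanism is the rounding of first-order phase transitions by disorder, predicted by Imry and Ma [9] and proved by Aizenman and Wehr [3]. Quantitative versions for spin systems are in [7, 8]. From this literature we borrow the idea of viewing a uniform change of price as a change in the law of the disorder. Related results for randomly forced Lagrangian systems, without budgets, concern uniqueness, exponential convergence and differentiability of the effective Lagrangian [10, 11, 5].

Two further steps give the sharp exponent under hard budgets. The first is a variance bound for the cost of joining two sections, which follows from concavity and is summed over all scales. The second is a bounded duality gap. It adapts to our setting the estimate of Aubin and Ekeland [4] for separable problems, by a cutting argument in the spirit of Burago [6] and of Tran and Yu [18].

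Section 2 describes the class of models, and Section 3 states and proves the main results. Section 4 treats a variable oxygen uptake and Section 5 treats hills. The Appendix proves sharpness.

## 2. Courses, budgets and prices

### 2.1. The general model

A course consists of stretches $1,\dots,n$, with $n\ge2$. A *section* $I$ is a set of consecutive stretches. For each section we are given a nonempty set of *runs*. We record a run as a sequence $(c_k,g_k)_{k\in I}$, where $c_k\in\mathbb R$ is its cost and $g_k\in\mathbb R^m$ its output on stretch $k$. The distance between two such sequences is
$$\sum_k\big(|c_k-c'_k|+|g_k-g'_k|\big).$$
The *races* are those runs on the whole course that meet the initial and final conditions. We assume the following, for some $M\ge 1$.

- **(H1)** Every run satisfies $|c_k|+|g_k|\le M$, and its restriction to a smaller section is a run.
- **(H2)** Given runs on two adjacent sections, some run on their union is within distance $M$ of their concatenation.
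- **(H3)** Every run on the whole course is within distance $M$ of a race.

These conditions hold on long courses for any control system with bounded integrands in which every state can be steered to every other within a bounded distance.

The roughness of the ground is described by factors
$$\eta_{k,i}=1+\varepsilon\xi_{k,i},\qquad 1\le i\le m,\qquad 0<\varepsilon\le\tfrac12 .$$
The $\xi_{k,i}$ are independent, with a common density $\rho\in C^2(\mathbb R)$ that vanishes outside $[-1,1]$. The sets of runs and races do not depend on these factors. The optimization is done with the factors known. We write $\eta_kg_k$ for the coordinatewise product and set
$$G_k=(\eta_kg_k,\;g_k)\in\mathbb R^{2m}.$$

Let $b$ be a $p\times m$ matrix with nonnegative entries and no zero column. For a budget $y\in\mathbb R^p$, the problem is

$$
\mathcal J(y)=\inf\Big\{\sum_{k=1}^n c_k\ :\ \text{races with }\ b\sum_{k=1}^n\eta_kg_k\le y\Big\}. \tag{2}
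$$

We call $b\sum\eta_kg_k$ the *consumption*. Since the infimum need not be attained, we call a race *optimal* if it meets the constraints and its cost exceeds the infimum by at most $1$.

Let $\kappa>0$ and $\mathbf 1=(1,\dots,1)$. The budget $y$ is *$\kappa$-regular* if both of the following hold:

- some race consumes at most $y-\kappa n\mathbf 1$;
- deleting any one of the $p$ constraints lowers the infimum by at least $\kappa n$.

A *price* is a vector $\pi=(\mu,\nu)\in\mathbb R^m\times\mathbb R^m$. Define
$$V_I(\pi)=\inf_{\text{runs on }I}\ \sum_{k\in I}(c_k+\pi\cdot G_k),\qquad S_I(\pi)=\nabla\,\mathbb EV_I(\pi).$$
Lemma 3 shows that this gradient exists when all $\mu_i>0$. We call $S_I$ the *pacing chart* of $I$. It is deterministic and depends only on the runs available on $I$.

The *excess* of a run on $I$ at price $\pi$ is $\sum_{k\in I}(c_k+\pi\cdot G_k)-V_I(\pi)\ge0$. For $r\ge1$ we write $\Pi_r=[1/r,r]^m\times[-r,r]^m$.

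### 2.2. The runner

Cut the course into stretches of length $L$. Let $\beta$ be measurable with $|\beta|\le\beta_0$. To the first two equations of (1) we add the bounds
$$\beta_0<f_-\le f\le f_+<F_{\max},\qquad |f'|\le B,$$
where $B>0$ is arbitrary. The interval $[\tau(f_--\beta_0),\tau(f_++\beta_0)]$ is then invariant for $v$. A run is given by a force profile and an initial velocity in this interval. A race starts from a prescribed velocity $v^0$ in the interval. With integrals taken over stretch $k$, put
$$W_k=\int f\,dx,\qquad T_k=\int\frac{dx}v,\qquad c_k=T_k+\frac\alpha2\int u^2\frac{dx}v,\qquad g_k=(W_k,-T_k).$$
Since $u=(vf'/\gamma+f)/(F_{\max}-f)$, all integrands are bounded and uniformly Lipschitz in $v$. This gives (H1).

To join two runs, keep the first one unchanged. Then move the force at rate $B$ towards the second profile, and follow that profile once they meet. They meet within distance $(f_+-f_-)/B$. From there on, the two velocities satisfy
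$$(v^2-\tilde v^2)'=-\frac{2\,(v^2-\tilde v^2)}{\tau(v+\tilde v)},$$
so their difference decays exponentially. This proves (H2). The same decay proves (H3), and $M$ depends on the relief only through $\beta_0$.

As in [19], we scale the reserve with the length of the race. On stretch $k$ the energy equation becomes

$$
e'=\eta_{k,2}\frac{\sigma(e/n)}v-\eta_{k,1}f,\qquad e(0)=ne^0,\qquad e\ge0, \tag{3}
$$

where $\sigma:\mathbb R\to[\sigma_-,\sigma_+]$ is Lipschitz and $\sigma_->0$. Both the energy cost of the work and the oxygen supply thus fluctuate slightly. Where $\sigma$ equals a constant $\bar\sigma$, the energy spent is the consumption in (2) with $p=1$ and $b=(1,\bar\sigma)$.

## 3. Main results: the turnpike estimate

**Theorem 1.** *Assume (H1)–(H3) and let the factors $\eta$ be as in Section 2.1. There is a constant $C$, depending only on $M,m,p,b,\rho,\kappa$, such that the following holds with probability at least $1-n^{-2}$. For every $\kappa$-regular budget there is $\lambda\in[1/C,C]^p$ such that, with $\pi=(b^{\top}\lambda,0)$, every optimal race satisfies*

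$$
\boxed{\ \Big|\sum_{k\in I}G_k-S_I(\pi)\Big|\le \frac C\varepsilon\,\sqrt{|I|}\,\log^2n\qquad\text{for every section }I.\ } \tag{4}
$$

The budget is allowed to depend on $\eta$. Up to the error in (4), the rest of the course acts on $I$ only through $\lambda$. The error is small compared with $|I|$ once $|I|\gg\varepsilon^{-2}\log^4n$. The Appendix shows that the factor $\varepsilon^{-1}\sqrt{|I|}$ cannot be improved.

Call the model *homogeneous* if runs are defined on sections of every length, with the same $M$, and the set of runs on $I$ depends only on $|I|$. The runner is homogeneous when $\beta$ is $L$-periodic. In this case the chart is linear up to the same error.

**Theorem 2.** *For a homogeneous model as in Theorem 1, the limit $H(\pi)=\lim_{\ell\to\infty}\ell^{-1}\mathbb EV_{[1,\ell]}(\pi)$ exists and is concave and Lipschitz. It is $C^1$ where all $\mu_i>0$. For $\pi,\pi'\in\Pi_r$ at distance $t>0$,*

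$$
|\nabla H(\pi)-\nabla H(\pi')|\le C_r\,\varepsilon^{-2}\,t\log(2+1/t). \tag{5}
$$

*Moreover, (4) holds with $|I|\,\nabla H(\pi)$ in place of $S_I(\pi)$.*

We now prove both theorems. In this section, $C$ may also depend on $r$, but never on $n$, $I$ or $\varepsilon$.

### 3.1. One price for the whole race

For adjacent sections $I,I'$ and prices in a bounded set, (H1) and (H2) give

$$
0\le V_{I\cup I'}-V_I-V_{I'}\le C. \tag{6}
$$

Suppose that a run has excess $\Delta$, and cut it into at most three pieces. By (6), their excesses add up to at most $\Delta+C$. Hence its restriction to any section has excess at most $\Delta+C$.

We use the following theorem of Stromquist and Woodall [17]. *Given $N$ nonatomic probability measures on an interval and $\theta\in[0,1]$, there is a union of at most $N$ intervals to which each measure gives mass $\theta$.*

The *total* of a run is $\sum_k(c_k,G_k)$.

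**Lemma 1.** *Let two runs on $I$ have totals $X$ and $X'$, and let $\theta\in[0,1]$. There is a run whose total is within $C$ of $(1-\theta)X+\theta X'$ and whose distance to the first run is at most $C(\theta|I|+1)$. Consequently, every point of the closed convex hull of the totals is within $C$ of a total.*

*Proof.* Identify stretch $k$ with $(k-1,k]$. Let $\phi$ be the step function with values $(c_k',G_k')-(c_k,G_k)$. Apply the theorem to the normalizations of $dx$ and of the $2m+1$ positive measures $(\phi_j+C)\,dx$. We obtain a union $E$ of at most $2m+2$ intervals with
$$|E|=\theta|I|,\qquad \int_E\phi=\theta(X'-X).$$
Round the endpoints to integers. Follow the second run on $E$ and the first elsewhere, and join the pieces by (H2). There are boundedly many roundings and junctions, and each causes a bounded error.

For the last assertion, Carathéodory's theorem reduces the matter to a convex combination of $2m+2$ totals. Apply the first assertion $2m+1$ times. ∎

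**Lemma 2.** *Let $y$ be $\kappa$-regular and let $n$ exceed a constant. Then*

$$
\mathcal J(y-t\mathbf 1)\le\mathcal J(y)+C(1+t)\qquad\text{for }0\le t\le\kappa n/2. \tag{7}
$$

*There is also $\lambda\in[1/C,C]^p$ with the following property. Any race that meets the budget and costs at most $\mathcal J(y)+\Delta$ has excess at most $\Delta+C$ on every section, at price $(b^\top\lambda,0)$.*

*Proof.* Consider the closed convex hull of the pairs (cost, consumption) of all runs on the course. Let $\hat{\mathcal J}(y')$ be the least cost of a point of this hull with consumption at most $y'$. By Lemma 1 and (H3), there is a constant $C_0$ with
$$\hat{\mathcal J}(y')\le\mathcal J(y')\le\hat{\mathcal J}(y'-C_0\mathbf 1)+C_0 .$$
The function $\hat{\mathcal J}$ is convex and nonincreasing, and $|\hat{\mathcal J}(y')|\le Mn$ for $y'\ge y-\kappa n\mathbf 1$. Therefore $\hat{\mathcal J}(y-t\mathbf 1)\le\hat{\mathcal J}(y)+2Mt/\kappa$ for $0\le t\le\kappa n$. If $\kappa n\ge2C_0$, this gives (7) and also $\mathcal J(y)\le\hat{\mathcal J}(y)+C$.

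The point $y$ is interior to the domain of $\hat{\mathcal J}$. Let $-\lambda$ be a subgradient there. Then $\lambda\ge0$ and $\kappa n\,\lambda\cdot\mathbf 1\le2Mn$. For every run on the course, with cost $c$ and consumption $Y$,

$$
c+\lambda\cdot Y\ \ge\ \hat{\mathcal J}(Y)+\lambda\cdot Y\ \ge\ \hat{\mathcal J}(y)+\lambda\cdot y\ \ge\ \mathcal J(y)+\lambda\cdot y-C. \tag{8}
$$

For the race in the statement, $c+\lambda\cdot Y\le\mathcal J(y)+\Delta+\lambda\cdot y$. Its excess on the course is thus at most $\Delta+C$, and the same follows on every section.

Finally, fix $j$. Apply (8) to a race that meets all constraints except the $j$-th and costs at most $\mathcal J(y)-\kappa n+1$. We get $\lambda_j(Y_j-y_j)\ge\kappa n-C$. Since $y$ is feasible, $Y_j-y_j\le Cn$. Hence $\lambda_j\ge1/C$ for large $n$. ∎

### 3.2. Smoothness of the chart

The variable $V_I(\pi)$ is a fixed continuous function of the numbers
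$$\zeta_{k,i}=\mu_i\eta_{k,i}+\nu_i,\qquad k\in I,\quad 1\le i\le m.$$
Inside an expectation, a change of price is therefore a change in the law of $\zeta$.

**Lemma 3.** *Let $F$ be a measurable function of $(\zeta_{k,i})_{k\in I,\,i\le m}$ with $|F|\le1$. Then $\mathbb EF$ is a $C^2$ function of $\pi$, and on $\Pi_r$*
$$|\nabla\,\mathbb EF|\le C\varepsilon^{-1}\sqrt{|I|},\qquad |\nabla^2\,\mathbb EF|\le C\varepsilon^{-2}|I| .$$

*Proof.* The density of $\zeta_{k,i}$ is
$$\varrho(\zeta)=\frac1{\varepsilon\mu_i}\,\rho\Big(\frac{\zeta-\mu_i-\nu_i}{\varepsilon\mu_i}\Big).$$
It is $C^2$ in $\pi$, with locally uniformly bounded support, so we may differentiate under the integral. Let dots denote derivatives in a fixed unit direction of prices. On the support, the first two derivatives of the argument of $\rho$ are $O(1/\varepsilon)$. Since $\rho\ge0$, Taylor's formula gives $\rho'^2\le2\|\rho''\|_\infty\,\rho$. Thus $\dot\varrho=0$ where $\varrho=0$, and
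$$\int\frac{\dot\varrho^2}{\varrho}+\int|\ddot\varrho|\le C\varepsilon^{-2}.$$

The $m|I|$ variables $\chi_{k,i}=(\dot\varrho/\varrho)(\zeta_{k,i})$ are independent and centered, with variance at most $C\varepsilon^{-2}$. The first derivative of $\mathbb EF$ is $\mathbb E[F\sum\chi]$, so the first bound follows from the Cauchy–Schwarz inequality. The second derivative is
$$\mathbb E\Big[F\Big(\big(\textstyle\sum\chi\big)^2-\sum\chi^2\Big)\Big]$$
plus $m|I|$ terms, each bounded by $\int|\ddot\varrho|$. This gives the second bound. ∎

Split $I$ into two sections whose lengths differ by at most one, and repeat down to single stretches. For a section $K$ in this tree with halves $K',K''$, set
$$R_K=V_K-V_{K'}-V_{K''}.$$
For a single stretch, set $R_K=V_K$. By (6),

$$
V_I=\sum_K R_K,\qquad |R_K|\le C. \tag{9}
$$

The tree has at most $C\log(2|I|)$ generations, and the sections in one generation are disjoint. Applying Lemma 3 to each term gives

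$$
|\nabla^2\,\mathbb EV_I|\le C\varepsilon^{-2}|I|\log(2|I|)\qquad\text{on }\Pi_r. \tag{10}
$$

### 3.3. Fluctuations

To pass from $\mathbb EV_I$ to $V_I$, we control the increments of each $R_K$.

**Lemma 4.** *For $\pi,\pi'\in\Pi_r$,*
$$\mathbb E\big(R_K(\pi')-R_K(\pi)\big)^2\le C\varepsilon^{-2}|\pi'-\pi|^2\,|K|\log(2|K|).$$

*Proof.* If $|K|=1$, then $R_K$ is $C$-Lipschitz and the bound is clear. Let $|K|\ge2$. By subdividing the segment and using the triangle inequality in $L^2$, we may assume that $w=\pi'-\pi$ satisfies $|w|\le1/(2r)$. Then $\pi\pm w\in\Pi_{2r}$.

Write $\delta^2F=F(\pi+w)+F(\pi-w)-2F(\pi)$ and $R=R_K$. Expanding the squares gives
$$\big(R(\pi+w)-R(\pi)\big)^2+\big(R(\pi-w)-R(\pi)\big)^2=\delta^2(R^2)-2R(\pi)\,\delta^2R .$$
The functions $V_K,V_{K'},V_{K''}$ are concave in $\pi$. Hence $-\delta^2R\le-\delta^2V_K$ and $-\delta^2V_K\ge0$. Since $0\le R\le C$,
$$\mathbb E\big(R(\pi+w)-R(\pi)\big)^2\le\delta^2\,\mathbb E(R^2)-C\,\delta^2\,\mathbb EV_K .$$
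Lemma 3 bounds the first term and (10) bounds the second. ∎

**Lemma 5.** *Let $\widetilde V_I=V_I-\mathbb EV_I$. With probability at least $1-n^{-2}$, for all sections $I$ and all $\pi,\pi'\in\Pi_r$,*

$$
|\widetilde V_I(\pi')-\widetilde V_I(\pi)|\le C\Big(1+\varepsilon^{-1}\sqrt{|I|}\,|\pi'-\pi|\Big)\log^2n,
\qquad |\widetilde V_I(\pi)|\le C\sqrt{|I|}\,\log^2n. \tag{11}
$$

*Proof.* We use Bernstein's inequality: a sum of independent centered variables, each bounded by $C$ and with total variance $\mathsf v$, has modulus at most $\sqrt{2\mathsf vx}+Cx$ with probability at least $1-2\exp(-x)$.

Fix $I,\pi,\pi'$. Within one generation of (9), the variables $R_K(\pi')-R_K(\pi)$ are independent and bounded. By Lemma 4, their total variance is at most $C\varepsilon^{-2}|\pi'-\pi|^2|I|\log n$. Take $x=A\log n$ and sum over the generations. This gives the first inequality, with a constant depending on $A$, outside an event of probability at most $Cn^{-A}\log n$. The second inequality follows in the same way from the variables $R_K(\pi)$, whose total variance in a generation is at most $C|I|$.

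Take a $1/n$-net of $\Pi_r$. There are polynomially many sections and pairs of net points, so a union bound applies for a large fixed $A$. The function $\widetilde V_I$ is $C|I|$-Lipschitz. This extends the second inequality to all prices. It also extends the first if $\varepsilon\ge n^{-1/2}$, because then $\varepsilon^{-1}\sqrt{|I|}/n\le1$. If $\varepsilon<n^{-1/2}$, then $|I|\le\varepsilon^{-1}\sqrt{|I|}$, and the first inequality follows from the Lipschitz bound alone. ∎

### 3.4. End of the proofs

*Proof of Theorem 1.* Both vectors in (4) are $O(|I|)$, so we may assume that $n$ exceeds a constant. Lemma 2 gives a price $\pi=(b^\top\lambda,0)$ at which every optimal race has bounded excess on every section. Since $b$ is nonnegative and has no zero column, $\pi\in\Pi_r$ for a fixed $r$.

We work on the event of Lemma 5 for $\Pi_{2r}$, which does not depend on the budget. Let $|w|=\varepsilon/(2r\sqrt{|I|})$. Using the race as a competitor for $V_I(\pi+w)$, and then (11) and (10), we get
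$$
w\cdot\sum_{k\in I}G_k\ \ge\ V_I(\pi+w)-V_I(\pi)-C\ \ge\ w\cdot S_I(\pi)-C\log^2n .
$$
Choosing $w$ opposite to $\sum_{k\in I}G_k-S_I(\pi)$ gives (4). ∎

*Proof of Theorem 2.* Write $U_\ell=\mathbb EV_{[1,\ell]}$. By (6), $0\le U_{\ell+\ell'}-U_\ell-U_{\ell'}\le C$. Hence $H$ exists and

$$
|U_\ell-\ell H|\le C \tag{12}
$$

on bounded sets of prices. The function $H$ is concave and Lipschitz because the $U_\ell/\ell$ are, uniformly in $\ell$. For every $\ell$,
$$H=\frac{U_\ell}\ell+\sum_{j\ge0}\frac{U_{2^{j+1}\ell}-2U_{2^j\ell}}{2^{j+1}\ell}.$$
Each numerator is $\mathbb ER_K$ for a section $K$ of length $2^{j+1}\ell$. By Lemma 3, the series of gradients converges uniformly on $\Pi_r$, and
$$|\nabla H-\ell^{-1}\nabla U_\ell|\le C\varepsilon^{-1}\ell^{-1/2}.$$
So $H$ is $C^1$, and $S_I$ may be replaced by $|I|\nabla H$ in (4). Combining the last bound with (10) gives
$$|\nabla H(\pi)-\nabla H(\pi')|\le C\varepsilon^{-1}\ell^{-1/2}+C\varepsilon^{-2}t\log(2\ell).$$
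The choice $\ell=\lceil t^{-2}\rceil$ proves (5). ∎

## 4. The whole race with a variable oxygen uptake

When $\sigma$ depends on the reserve, the price changes during the race. Consider any homogeneous model satisfying (H1)–(H3), with outputs $g_k=(W_k,-T_k)$ and $T_k\ge1/M$. Let $\sigma$ be as in (3). We suppose that the reserves along a race satisfy $e_0=ne^0$ and, uniformly,

$$
e_k-e_{k-1}=\eta_{k,2}\,\sigma(e_{k-1}/n)\,T_k-\eta_{k,1}W_k+O(1/n). \tag{13}
$$

For the runner, this follows by integrating (3). Let $\mathcal J$ be the infimum of the cost over races with all $e_k\ge0$. In this section the model, $\sigma$, $e^0$ and $\varepsilon$ are fixed, and constants may depend on them.

Set $\mathcal H(q,s)=H(q,qs,0,0)$. We make three assumptions.

- **(A1)** We have $\sigma=\sigma_+$ on a subinterval of $[0,e^0]$ of positive length.
- **(A2)** For every $k\ge 0$, every race can be modified after stretch $k$ so that $(1+\varepsilon)W_j\le(1-\varepsilon)\sigma_-T_j-1/M$ for all $j>k+M$.
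- **(A3)** We have $\partial_q\mathcal H(0^+,\sigma_+)>e^0$.

Assumption (A2) says that an aerobic jog is available. For the runner it holds, after enlarging $M$, if $(1+\varepsilon)\tau f_-(f_-+\beta_0)<(1-\varepsilon)\sigma_-$: it suffices to lower the force to $f_-$. Assumption (A3) says that the best pace with unlimited energy would exhaust the reserve before the finish.

For a level $h$, let $q(s)$ be the smallest positive root of $\mathcal H(q,s)=h$, and put
$$\pi(s)=(q(s),\,sq(s),\,0,\,0).$$
Denote the first two coordinates of $\nabla H(\pi(s))$ by $\bar W(s)$ and $-\bar T(s)$. These are the mean work and the mean time per stretch, weighted by the factors $\eta$. The mean loss of reserve per stretch is
$$D(s)=\partial_q\mathcal H(q(s),s)=\bar W(s)-s\bar T(s).$$

**Theorem 3.** *Under (A1)–(A3), there is $h>H(0)$ for which $q$ and $D$ are defined and positive on $[\sigma_-,\sigma_+]$, and the solution of*
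$$\bar e\,'=-D(\sigma(\bar e)),\qquad \bar e(0)=e^0$$
*satisfies $\bar e(1)=0$. For large $n$, with probability at least $1-n^{-2}$,*

$$
\Big|\mathcal J-nh+n\int_0^{e^0}q(\sigma(e))\,de\Big|\le C\sqrt n\,\log^2n, \tag{14}
$$

*and every optimal race satisfies, for all $k$,*

$$
|e_k-n\bar e(k/n)|+\Big|\sum_{j\le k}G_j-n\int_0^{k/n}\nabla H\big(\pi(\sigma(\bar e(x)))\big)\,dx\Big|\le Cn^{3/4}\log^4n. \tag{15}
$$

*The mean power $\bar W(s)/\bar T(s)$ is a continuous nonincreasing function of the uptake $s$.*

For the three-piece uptake of [2], which rises, stays constant and then falls, the mean power is therefore nonincreasing, then constant, then nondecreasing. This U-shape, understood in the weak sense, holds for every model in the class. The relation $\mathcal H=h$ is the analogue of Ramsey's rule for optimal saving [15]. We do not claim that the exponent $3/4$ is optimal.

*Proof.* Put $\Delta=\sqrt n\log^2n$.

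**Step 1: the limiting race.** The function $\mathcal H$ is concave in $q$ and nonincreasing in $s$, and $\mathcal H(0,s)=H(0)$. By (A2), $\mathcal H(q,\sigma_+)\le M-q/M$. Together with (A3), this shows that $\mathcal H(\cdot,\sigma_+)$ attains a maximum $h_1>H(0)$.

For $H(0)<h<h_1$, the root $q(s)$ exists, and $D(s)>0$ by concavity. By Theorem 2 and the implicit function theorem, $q$ is $C^1$ in $(h,s)$. Hence $\int_0^{e^0}de/D(\sigma(e))$ is continuous in $h$.

As $h\downarrow H(0)$, the number $D(s)$ increases to $\partial_q\mathcal H(0^+,s)\ge\partial_q\mathcal H(0^+,\sigma_+)>e^0$. The integral is then eventually smaller than $1$. As $h\uparrow h_1$, we have $D(\sigma_+)\to0$ because $H$ is $C^1$, and the integral tends to infinity by (A1). We fix $h$ for which the integral equals $1$. Then $\bar e$ is the inverse of the bi-Lipschitz function
$$X(e)=\int_e^{e^0}\frac{da}{D(\sigma(a))},$$
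and $\bar e(1)=0$.

We have $\bar T\ge1/(2M)$, so $dq/ds=q\bar T/D>0$. Let $s_1<s_2$ and $q_i=q(s_i)$. The concave function $H$ takes the same value at $\pi(s_1)$ and $\pi(s_2)$. Its tangent inequalities at these two points give
$$\frac{\bar W(s_1)}{\bar T(s_1)}\ \ge\ \frac{s_2q_2-s_1q_1}{q_2-q_1}\ \ge\ \frac{\bar W(s_2)}{\bar T(s_2)} .$$
This proves the last assertion of the theorem.

**Step 2: variable prices.** Fix $r$ large enough for all the price sequences used below, and work on the event of Lemma 5. We claim that, for all $\pi_1,\dots,\pi_n\in\Pi_r$ with $\sum|\pi_{k+1}-\pi_k|\le r$,

$$
\inf_{\text{races}}\sum_k(c_k+\pi_k\cdot G_k)=\sum_kH(\pi_k)+O(\Delta). \tag{16}
$$

Cut the course into $N\le C\sqrt n$ sections $I_l=(k_{l-1},k_l]$, on each of which the price stays within $n^{-1/2}$ of its first value $\pi^l$. Freezing the price on each section changes both sides by $O(\sqrt n)$. By (H1)–(H3) and (12), the frozen infimum equals
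$$\sum_l|I_l|H(\pi^l)+\sum_l\widetilde V_{I_l}(\pi^l)+O(N).$$
By (6), the second sum is
$$\widetilde V_{[1,n]}(\pi^N)+\sum_{l<N}\Big(\widetilde V_{[1,k_l]}(\pi^l)-\widetilde V_{[1,k_l]}(\pi^{l+1})\Big)+O(N).$$
This is $O(\Delta)$ by (11), which proves (16).

**Step 3: lower bound.** Let $P(e)=\int_0^eq(\sigma(a))\,da$. For any race, put $s_k=\sigma(e_{k-1}/n)$ and $\pi_k=\pi(s_k)$. These sequences have increments $O(1/n)$, and $H(\pi_k)=h$. Since $P'$ is Lipschitz, (13) gives

$$
\sum_k\pi_k\cdot G_k=nP(e^0)-nP(e_n/n)+O(1). \tag{17}
$$

If $e_n\ge0$, then $P(e_n/n)\ge0$. Hence (16) yields $\mathcal J\ge nh-nP(e^0)-C\Delta$.

**Step 4: upper bound.** Put $\bar s_k=\sigma(\bar e((k-1)/n))$, $\bar\pi_k=\pi(\bar s_k)$ and $\bar G_k=\nabla H(\bar\pi_k)$. Let $\mathcal C$ be the closed convex hull of the sequences $(c_k,G_k)_{k\le n}$ of all races. Fix a small $t>0$, and let $\mathcal W$ be the convex hull of the sequences $w_j=a\mathbf 1_{j\le k}$ with $a\in\mathbb R^{2m}$, $|a|\le t$ and $k\le n$. Both sets are compact and convex.

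The minimax theorem, (16) and the concavity of $H$ give
$$
\begin{aligned}
&\min_{\mathcal C}\Big[\sum_k(c_k+\bar\pi_k\cdot G_k)+t\max_k\Big|\sum_{j\le k}(G_j-\bar G_j)\Big|\Big]\\
&\qquad=\max_{w\in\mathcal W}\ \min_{\mathcal C}\ \sum_k\big(c_k+(\bar\pi_k+w_k)\cdot G_k-w_k\cdot\bar G_k\big)\\
&\qquad\le\max_{w\in\mathcal W}\sum_k\big(H(\bar\pi_k+w_k)-w_k\cdot\bar G_k\big)+C\Delta\ \le\ nh+C\Delta .
\end{aligned}
$$
By (16), the first sum in the first line is at least $nh-C\Delta$ on $\mathcal C$. A minimizer therefore satisfies the first of the inequalities

$$
\max_k\Big|\sum_{j\le k}(G_j-\bar G_j)\Big|\le C\Delta,\qquad \sum_kc_k\le nh-nP(e^0)+C\Delta. \tag{18}
$$

The second follows by summation by parts, since (5) gives
$$\sum_k\bar\pi_k\cdot\bar G_k=\sum_kq(\bar s_k)D(\bar s_k)=nP(e^0)+O(\log n).$$

Cut the course into $O(\sqrt n)$ sections of length $O(\sqrt n)$. Apply Lemma 1 to the minimizer on each section, and join the resulting runs into a race. All partial sums change by $O(\sqrt n)$, so this race also satisfies (18).

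Let $d_k=e_k-n\bar e(k/n)$ along this race. From (13), (18) and summation by parts,
$$|d_k|\le C\Delta+\frac Cn\sum_{j<k}|d_j| .$$
Gronwall's lemma gives $|d_k|\le C\Delta$. Since $n\bar e(k/n)\ge(n-k)/C$, we have $e_k\ge\Delta$ up to some $k_0=n-O(\Delta)$. After stretch $k_0$, switch to the jog of (A2). The reserve stays above $\Delta-C$, and the cost changes by $O(\Delta)$. This proves (14).

**Step 5: optimal races.** For an optimal race, (14) and (17) give
$$\sum_k(c_k+\pi_k\cdot G_k)\le nh+C\Delta .$$
Apply (16) to the prices $\pi_j+a\mathbf 1_{j\le k}$ with $|a|=n^{-1/4}$, and expand $H$ using (5). As in the proof of Theorem 1, we obtain

$$
\Big|\sum_{j\le k}\big(G_j-\nabla H(\pi_j)\big)\Big|\le C\Delta',\qquad \Delta'=n^{3/4}\log^2n. \tag{19}
$$

Let $a_k=e^0-\frac1n\sum_{j\le k}D(s_j)$. By (13), (19) and summation by parts, $|e_k/n-a_k|\le C\Delta'/n$. By (5), $D(\sigma(\cdot))$ differs from $D(s_k)$ by $O(n^{-1}\Delta'\log n)$ on $[a_k,a_{k-1}]$. Hence
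$$X(a_k)-X(a_{k-1})=\frac1n\Big(1+O\big(n^{-1}\Delta'\log n\big)\Big).$$
Summing and inverting $X$ gives $|e_k-n\bar e(k/n)|\le C\Delta'\log n$. Inserting this in (19), with one more use of (5), proves (15). ∎

The lower bound uses only $e_n\ge0$, and the race of Step 4 keeps a reserve of at least $\Delta-C$. For the runner, the theorem therefore also holds when $e\ge0$ is imposed at every point of the course.

## 5. Hills

We return to the runner of Section 2.2, with the full equation (3) and the constraint $e\ge0$. The relief is now any measurable function with $|\beta|\le\beta_0$. Suppose that $\sigma=\bar\sigma$ on an interval $[a_1,a_2]\subset[0,\infty)$. As in [2], this plateau defines the central part of the race.

**Theorem 4.** *For each $\kappa>0$ there is $C$, independent of $n$, $\varepsilon$ and $\beta$, such that the following holds with probability at least $1-n^{-2}$. Suppose that an optimal race keeps $e/n\in[a_1+\kappa,a_2-\kappa]$ on a section $I_0$. Suppose also that the energy it spends there is a $\kappa$-regular budget for $I_0$, viewed as a course with free ends. Then there is $\lambda\in[1/C,C]$ such that (4) holds for every section $I\subset I_0$, with $\pi=(\lambda,\lambda\bar\sigma,0,0)$.*

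In particular, two sections of $I_0$ with the same slope profile are run in the same time, up to twice the error in (4), whatever lies between them. To this precision, the nonlocal effect of a hill observed in [2] passes through the single number $\lambda$. That number is the same before and after the hill.

*Proof.* We may assume that $|I_0|$, and hence $n$, exceeds a large constant. Let $c$ and $y$ be the cost and the consumption of the race on $I_0$, with $b=(1,\bar\sigma)$. Let $\mathcal J_0$ be the value function (2) of $I_0$. We claim that, for a constant $C_1$,

$$
c\le\mathcal J_0(y-C_1)+C_1. \tag{20}
$$

Suppose not. Then some run on $I_0$ has consumption at most $y-C_1$ and cost at most $c-C_1$. By Lemma 1, mix it with the original run, giving it a small fixed weight $\theta$. Insert the result into the race by the joining procedure of Section 2.2. This leaves the part before $I_0$, and the initial velocity, unchanged.

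As long as the new reserve remains in $[na_1,na_2]$ on $I_0$, it differs from the old one by at most $C(\theta n+1)$. Choose $\theta$, independently of $C_1$, so that this is less than $\kappa n$. The new reserve then stays in $[na_1,na_2]$ throughout $I_0$. At the end of $I_0$ it exceeds the old one by at least $\theta C_1-C$.

After $I_0$, the differences between the two forces and between the two velocities have bounded integrals. By (3), the difference $d$ between the reserves satisfies
$$d'=a(x)\,d+\phi(x),\qquad |a|\le C/n,\qquad \int|\phi|\,dx\le C .$$
If $\theta C_1$ is large enough, $d$ stays nonnegative until the finish. The new race is then admissible, and its cost is lower by at least $\theta C_1-C>1$. This contradicts optimality and proves (20).

By (7) and (20), $c\le\mathcal J_0(y)+C$. Lemma 2 gives $\lambda$ for which the race has bounded excess on every section of $I_0$. The proof of Theorem 1 now applies, on the event of Lemma 5 for the whole course. ∎

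## 6. Conclusion

On randomly rough ground, the turnpike property for regular budgets follows from boundedness and the ability to join two runs. Each section has its own pacing chart, and one price per resource selects the entry of that chart used by an optimal race. For the runner of [2], under the conditions of Sections 4 and 5, this gives a law for the whole race and identifies how hills act at a distance.

The results are asymptotic, and we have not estimated the constants for a particular event such as the 1500 m. Each output must carry its own random factor, and we do not know whether random slopes alone suffice. It also remains to determine the best power of the logarithm in (4) and the best exponent in (15).

## Appendix: a runner with two gaits

Let $z_k\in\{0,1\}$ be the gait on stretch $k$, slow or fast. Take $m=p=1$, $b=1$, free ends, and
$$g_k=z_k,\qquad c_k=-z_k+a_k|z_k-z_{k-1}|,\qquad a_k\in\{0,2\}.$$
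Conditions (H1)–(H3) hold with $M=4$.

**Uniform ground.** Let $\varepsilon=0$, $a_k=2$ for all $k$, and $y=n/2$ with $n\ge8$ even. This budget is $\frac12$-regular and $\mathcal J(y)=2-n/2$. Every optimal race changes gait exactly once and has $n/2$ or $n/2-1$ fast stretches. Its outputs on the two halves of the course differ by at least $n/2-1$. Even pacing thus fails without roughness.

**Sharpness of (4).** Let $\rho$ be even, $\ell=\lfloor\varepsilon^{-2}\rfloor$ and $n=2N\ell$ with $N\ge128$. Divide the course into blocks of $\ell$ stretches. Set $a_k=0$ on the first stretch of each block and $a_k=2$ elsewhere. The two halves of the course have the same chart.

**Proposition.** *With probability at least $1/32$, there is a $\frac18$-regular budget with an optimal race whose outputs $\sum z_k$ on the two halves differ by at least $\sqrt n/(4\varepsilon)$.*

*Proof.* Consider the minimizer $(z_1,\dots,z_n)$ of
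$$\sum_k(c_k+\eta_kg_k)=\sum_k\big(\varepsilon\xi_kz_k+a_k|z_k-z_{k-1}|\big).$$
It is almost surely unique, and it is optimal for its own consumption $y=\sum\eta_kz_k$. The minimization splits over the blocks. Write the number of fast stretches in block $j$ as $\frac\ell2(1+X_j)$. The $X_j$ are independent and identically distributed in $[-1,1]$. They are symmetric, as one sees by replacing $(\xi,z)$ with $(-\xi,1-z)$.

By Kolmogorov's inequality, with probability at least $3/4$, all partial sums of $\varepsilon\xi_k$ from the start of a given block have modulus less than $2$. Summation by parts then shows that each change of gait gains less than $2$, compared with keeping the final gait throughout the block. No change is made in that case. Hence $\mathbb P(|X_j|=1)\ge3/4$.

The difference between the two halves has the law of $\frac\ell2Z$, where $Z=\sum_{j\le2N}X_j$. We have $\mathbb EZ^2\ge3N/2$ and $\mathbb EZ^4\le12N^2$. By the Paley–Zygmund inequality, $Z^2\ge3N/4$ with probability at least $3/64$. Since $\ell\ge\frac45\varepsilon^{-2}$, this inequality implies
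$$\frac\ell2|Z|\ge\sqrt{\frac{3n\ell}{32}}\ge\frac{\sqrt n}{4\varepsilon}.$$

By Chebyshev's inequality, the total number of fast stretches lies in $[n/4,3n/4]$ except with probability at most $2/N\le1/64$. In that range, $y\ge n/8$ and $\mathcal J(y)\ge-3n/4$. The entirely slow race consumes nothing and the entirely fast race costs $-n$, so $y$ is $\frac18$-regular. ∎
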